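\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\pp}{\mathbf p}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Y}{\mathcal Y}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Learning the $Q$-Matrix in Noisy-Input and Main-Effect Diagnostic Classification Models: The Three--Five Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact identifiability conditions are known for the DINA and DINO models. For models in which each attribute has its own effect on an item, the available conditions are only sufficient, and they use at least $2k$ items for $k$ attributes. This paper gives the exact condition for the additive, reduced RUM, noisy-OR and logistic models. Designate one single-attribute item, with unknown error rates, for each attribute. The rest of the $Q$-matrix, the item parameters and the attribute distribution are then identifiable if and only if every attribute is measured by at least three items and every two attributes have at least five items between them. This holds for all item parameters and all positive attribute distributions, and $k+3$ items suffice. If every $r$ attributes have at least $2r+1$ items between them, the single-attribute items and the number of attributes can be learned as well. For the NIDA and NIDO models, whose theory was left open by Liu, Xu and Ying (2011), the exact condition with designated items is three items per attribute. Consistent estimators are obtained in each case.

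\medskip
\noindent{\it Keywords:} Cognitive assessment, consistency, identifiability, main-effect model, NIDA model, NIDO model, noisy-OR network, reduced RUM.
\end{abstract}

\section{Introduction}

A diagnostic classification model (DCM) explains the responses to $m$ items by $k$ binary attributes, such as skills or disorders. The $Q$-matrix of Tatsuoka (1983) records which attributes each item requires. It is usually written by experts, and its errors carry over to the diagnosis. Liu, Xu and Ying (2011, 2013) proposed to estimate it from the responses by matching moments through a $T$-matrix. They studied the DINA and DINO models, in which an item divides the subjects into just two groups. Liu et al.\ (2011) noted that the procedure can also be run for the NIDA and NIDO models, among others, and left the theory for those models open.

In the NIDA and NIDO models each required attribute makes its own contribution to the response (Maris, 1999; Junker and Sijtsma, 2001; Rupp, Templin and Henson, 2010). Letting the contributions vary across items gives the \emph{main-effect models}. These include the reduced RUM (Hartz, 2002), the additive model or ACDM (de la Torre, 2011) and the linear logistic model (Maris, 1999). The same family contains the noisy-OR networks of medical diagnosis (Shwe et al., 1991) and the layers of sigmoid belief networks.

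The theory of the DINA and DINO models is now well developed. Following Chen, Liu, Xu and Ying (2015), Gu and Xu (2019, 2021) found necessary and sufficient conditions for the joint identifiability of $Q$ and the parameters. Lin and Xu (2026) study the recovery of $Q$ in such Boolean models without single-attribute items.

Much less is known for main-effect models. To our knowledge, every condition that guarantees identifiability at all parameter values uses two disjoint blocks of at least $k$ items. The blocks are identity matrices in Xu (2017), Xu and Shang (2018), Fang, Liu and Ying (2019) and Gu (2025). They have more general forms in Culpepper (2023) and Lee and Gu (2025b). The conditions of Gu and Xu (2020, 2021), which build on Allman, Matias and Rhodes (2009), also use two such blocks and give \emph{generic} identifiability, that is, identifiability outside a null set. A generic statement does not cover independent attributes, equal effects, or the NIDA and NIDO models, since each of these is confined to a null set. Gu and Xu (2023) give sufficient conditions under attribute hierarchies and comment on the difficulty of finding necessary ones. Halpern, Horng and Sontag (2015) learn noisy-OR networks from one designated single-attribute item per attribute, called an \emph{anchor}, but the error rates of the anchors must be obtained separately.

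This paper makes three contributions. First, we give a necessary and sufficient condition for main-effect models with one anchor per attribute: three items for every attribute, and five for every pair. Error rates and all other rows of $Q$ are unknown, and the attributes may be arbitrarily dependent. The second block of $k$ items can therefore be replaced by three items. Second, we show that the anchors and $k$ can themselves be learned when every $r$ attributes have $2r+1$ items. This condition is also necessary when no item requires more than two attributes. Third, we give the exact condition for the NIDA and NIDO models, and prove consistency of the $T$-matrix estimator in all these cases.

The usual rank arguments are not available here, because $k+3$ items cannot in general be split into two groups that each resolve $2^k$ classes. We start from the row transformation by which Liu et al.\ (2011) related the DINA and DINO models, and use it to put all our models in a common form. A second parameter value with the same response distribution then produces a symmetry that acts on each attribute separately. Continuous symmetries are excluded by a commutator calculation. Finite ones are excluded by a convexity argument of the kind introduced by Kempf and Ness (1979).

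Section \ref{SecMain} describes the models and the estimator and states the theorems. Section \ref{SecDisc} discusses their use and their limits. Section \ref{SecProof} contains the proofs, except for those of two central propositions, which are in the Appendix.

\section{Main results}\label{SecMain}

\subsection{Notation and model specification}

\emph{Attributes and responses.} A subject has an unobserved profile $\alpha=(\alpha_1,\dots,\alpha_k)\in\{0,1\}^k$ with distribution $\pp=(p_\alpha)$. Given $\alpha$, the binary responses $R^1,\dots,R^m$ are independent, with $\pi_i(\alpha)=P(R^i=1\mid\alpha)\in(0,1)$.

\emph{$Q$-matrix.} The $m\times k$ binary matrix $Q$ has $Q_{ia}=1$ when item $i$ requires attribute $a$. An item that requires exactly one attribute is \emph{pure}.

\emph{Main-effect models.} We assume that
\begin{equation}\label{model}
\phi_i(\pi_i(\alpha))=\lambda_{i0}+\sum_{a=1}^k\lambda_{ia}\alpha_a ,
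\end{equation}
where $\lambda_{ia}>0$ if $Q_{ia}=1$ and $\lambda_{ia}=0$ otherwise. The link $\phi_i$ is known and is one of the following. Different items may have different links.
\begin{center}
\begin{tabular}{ccccc}
\hline\hline
model & ACDM & reduced RUM & noisy-OR & logistic\\ \hline
$\phi_i(x)$ & $x$ & $\log x$ & $-\log(1-x)$ & $\log\{x/(1-x)\}$\\ \hline
\end{tabular}
\end{center}
We call $(Q,\lambda,\pp)$ a \emph{specification}.

\emph{NIDA and NIDO models.} Here the parameters belong to the attributes. Let $x_a(0)=g_a$ and $x_a(1)=c_a$, with $0<g_a<c_a<1$, and let $Q$ have no zero row. The model is
\begin{equation}\label{nida}
\phi(\pi_i(\alpha))=\sum_{a=1}^kQ_{ia}\,\phi(x_a(\alpha_a)).
\end{equation}
The link $\log x$ gives the NIDA model. The link $-\log(1-x)$ gives its dual, the \emph{disjunctive NIDO} model. The logit link gives the \emph{logistic NIDO} model of Rupp et al.\ (2010). All three are special cases of \eqref{model}.

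\subsection{Estimation of the $Q$-matrix}

\emph{The $T$-matrix.} As in Liu et al.\ (2011), let $T(\lambda)$ have a row for every set $S$ of items and a column for every profile, with entries $\prod_{i\in S}\pi_i(\alpha)$. Let $\hat\beta_S$ be the proportion of the $N$ subjects who respond positively to all items of $S$. The vector $\beta=E\hat\beta=T(\lambda)\pp$ is an invertible linear image of the response distribution.

\emph{The estimator.} Fix a small $\varepsilon>0$. For a candidate matrix $Q'$ with $k'$ columns, let $\Theta_\varepsilon(Q')$ be the compact set of parameters $(\lambda',\pp')$ for which all nonzero effects $\lambda'_{ia}$, all $p'_\alpha$, all $\pi'_i(\alpha)$ and all $1-\pi'_i(\alpha)$ are at least $\varepsilon$. Under \eqref{nida}, only parameters of that form are included. For a family $\mathcal Q$ of candidates, define
\begin{equation}\label{est}
\Delta(Q')=\inf_{\Theta_\varepsilon(Q')}|T(\lambda')\pp'-\hat\beta|,
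\qquad
\hat Q=\arg\min_{Q'\in\mathcal Q}\{\Delta(Q')+k'N^{-1/4}\},
\end{equation}
where $|\cdot|$ is the Euclidean norm. Let $(\hat\lambda,\hat\pp)$ attain $\Delta(\hat Q)$. The penalty matters only when $k$ is unknown.

\subsection{Theoretical properties}

\subsubsection{Notation}

We write $\I_k$ for the identity matrix and $Q_{1:k}$ for the first $k$ rows of $Q$. Two matrices, or two specifications, are \emph{equivalent}, written $\sim$, if they differ by a permutation of the attributes. For a set $U$ of attributes, let
\[
n(U)=\text{the number of items that require at least one attribute of }U .
\]

\begin{definition}
The matrix $Q$ is \emph{complete} if every attribute has a pure item. An \emph{anchor set} consists of one pure item for each attribute. Given an anchor set, the \emph{children} of an attribute are the other items that require it.
\end{definition}

Thus the attributes of $U$ have $n(U)-|U|$ children in total. In the next definition, a \emph{competitor} of a specification is any specification, under the same model, with the same response distribution. The attribute distribution of a competitor may have zero entries.

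\begin{definition}
A matrix $Q$ with $Q_{1:k}=\I_k$ is \emph{identifiable given anchors} if, for every $\lambda$ and every positive $\pp$, the only competitor of $(Q,\lambda,\pp)$ with $Q'_{1:k}=\I_k$ is $(Q,\lambda,\pp)$ itself. A complete $Q$ is \emph{identifiable with unknown anchors} if, for every $\lambda$ and every positive $\pp$, each competitor whose matrix is complete and has at most $k$ columns is equivalent to $(Q,\lambda,\pp)$.
\end{definition}

The bound on the number of columns cannot be omitted, since $Q'=\I_m$ with nearly error-free items reproduces any positive response distribution. We use the following conditions.
\begin{itemize}
\item[C1] $Q$ is complete.
\item[C2] The subjects are i.i.d., and $p_\alpha>0$ for every $\alpha$.
\item[C3] $n(\{a\})\ge3$ for every attribute $a$.
\item[C4] $n(\{a,b\})\ge5$ for all attributes $a\ne b$.
\item[C5] $n(U)\ge2|U|+1$ for every nonempty set $U$ of attributes.
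\end{itemize}
Condition C5 is the counting rule of linear factor analysis (Anderson and Rubin, 1956; Sato, 1992). Conditions C3 and C4 are its first two cases.

\subsubsection{Identifiability and consistency results}

We begin with the main-effect models.

\begin{theorem}\label{thmmain}
Under model \eqref{model}, a matrix $Q$ with $Q_{1:k}=\I_k$ is identifiable given anchors if and only if C3 and C4 hold. If they hold, the Fisher information for $(\lambda,\pp)$ is nonsingular at every $\lambda$ and every positive $\pp$. If either fails, $(\lambda,\pp)$ is not identifiable even when all of $Q$ is known.
\end{theorem}

\begin{theorem}\label{thmfree}
Under model \eqref{model}, a complete $Q$ that satisfies C5 is identifiable with unknown anchors. If no item requires more than two attributes, C5 is also necessary.
\end{theorem}

The sufficiency parts apply in particular to the NIDA and NIDO models. For these models more is true, because the items share their parameters.

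\begin{theorem}\label{thmnida}
(a) Under the NIDA model and under either NIDO model, a matrix $Q$ with $Q_{1:k}=\I_k$ is identifiable given anchors if and only if C3 holds.

(b) Under the NIDA or the disjunctive NIDO model, consider two specifications that satisfy C1 and C2 and in which every attribute is required by at least five items. Their anchors and their numbers of attributes are not assumed to agree. If they have the same response distribution, they are equivalent.
\end{theorem}

\begin{theorem}\label{thmcons}
Assume C2 and the sufficient conditions of one of the preceding theorems. Let $\mathcal Q$ consist of
\begin{itemize}
\item all $m\times k$ matrices with $Q'_{1:k}=\I_k$, for Theorems \ref{thmmain} and \ref{thmnida}(a);
\item all complete matrices with $m$ rows, for Theorem \ref{thmfree};
\item all complete matrices with $m$ rows and at least five ones per column, for Theorem \ref{thmnida}(b).
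\end{itemize}
If $\varepsilon$ is small enough that $(\lambda,\pp)\in\Theta_\varepsilon(Q)$, then
\[
\lim_{N\to\infty}P(\hat Q\sim Q)=1 .
\]
After the columns are matched, $(\hat\lambda,\hat\pp)\to(\lambda,\pp)$ in probability. Whenever C3 and C4 hold, the error is $O_p(N^{-1/2})$.
\end{theorem}

\paragraph{Illustrative example.} Consider
\[
Q_1=\begin{pmatrix}1&0\\0&1\\1&1\\1&1\end{pmatrix},\qquad
Q_2=\begin{pmatrix}&\I_k&\\1&\cdots&1\\1&\cdots&1\\1&\cdots&1\end{pmatrix},\qquad
Q_3=\begin{pmatrix}&\I_3&\\1&1&0\\0&1&1\\1&0&1\end{pmatrix}.
\]
The matrix $Q_1$ violates C4. A main-effect model based on it is not identifiable, although it has only 13 parameters for 15 degrees of freedom. Under the NIDA model it is identifiable given anchors. The matrices $Q_2$ and $Q_3$ are identifiable given anchors under every model considered here. However, $Q_3$ violates C5. For some parameter values its response distribution is also produced by a specification in which the \emph{last} three items are the pure ones. Adding any nonzero row to $Q_3$ removes this ambiguity.

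\begin{remark}\label{remsign}
The sufficiency proofs of Theorems \ref{thmmain} and \ref{thmfree} use the signs of the effects only to decide which state of an attribute is called mastery. They remain valid for nonzero effects of either sign, if replacing $\alpha_a$ by $1-\alpha_a$ is also counted as an equivalence.
\end{remark}

\section{Discussions and implementation}\label{SecDisc}

\paragraph{Test length.} For $k\ge2$, Theorem \ref{thmmain} shows that the shortest main-effect test that is identifiable given anchors has exactly $k+3$ items. For the NIDA and NIDO models the number is $k+2$. In the setting of Theorem \ref{thmnida}(b), $k+4$ items suffice with no row of $Q$ known. The DINA model needs C1, C3, and distinct columns in the non-anchor part of $Q$ (Gu and Xu, 2021). These conditions imply C4 and force $m\ge k+\log_2k$. So, given anchors, the main-effect models need less of the design than the DINA model does, although they have more parameters.

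\paragraph{Validation of a $Q$-matrix.} Under C1--C4 the model is identifiable and has nonsingular information. The classical multinomial theory (Birch, 1964) therefore applies to maximum likelihood at every interior point of $\Theta_\varepsilon(Q)$. For a correctly specified $Q$, Pearson's statistic is asymptotically chi-squared with $2^m-2^k-m-\sum_{i,a}Q_{ia}$ degrees of freedom. No exception is needed for independent attributes or equal effects.

\paragraph{Layered networks.} Since $\pp$ is unrestricted, Theorem \ref{thmmain} and Remark \ref{remsign} can be applied from the bottom layer upward in a sigmoid belief network or a multilayer noisy-OR network with designated anchors. Such a network can be identifiable at every parameter value when its width falls by only three per layer. The conditions of Lee and Gu (2025a), which do not assume designated anchors, require the width to fall geometrically.

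\paragraph{What remains open.} Both $Q$ and its competitors are assumed complete, so our theorems do not contain the earlier results that allow incomplete matrices. With unknown anchors and items that require three or more attributes, C3 and C4 are necessary and C5 is sufficient; we have not determined the exact condition. We also do not know whether five can be lowered to three in Theorem \ref{thmnida}(b). Finally, \eqref{est} involves an exhaustive search, and we make no claim about efficient computation.

\section{Proofs of the theorems}\label{SecProof}

\subsection{Preliminary results: propositions and lemmas}

Call an item \emph{additive} if its link is the identity, and \emph{multiplicative} otherwise. Put $\theta_i=\pi_i$ in the first case and $\theta_i=\exp\phi_i(\pi_i)$ in the second, and let $u_i(\alpha)=(1,\theta_i(\alpha))^\top$. The coordinates of $\R^2$ are indexed by $0$ and $1$.

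\begin{lemma}\label{LemForm}
There are positive functions $\omega_i(\alpha)$ such that, with $v(\alpha)=p_\alpha\prod_i\omega_i(\alpha)$, the tensor
\begin{equation}\label{Psi}
\Psi=\sum_\alpha v(\alpha)\,u_1(\alpha)\otimes\cdots\otimes u_m(\alpha)
\end{equation}
is the image of the response distribution under an invertible linear map that depends only on the links.
\end{lemma}

\begin{proof}
The response distribution is $\sum_\alpha p_\alpha\bigotimes_i(1-\pi_i,\pi_i)^\top$. For the identity and log links, map $(1-\pi,\pi)$ linearly to $(1,\pi)$ and take $\omega=1$. For the noisy-OR link, map it to $(1-\pi,1)$ and take $\omega=1-\pi$. For the logit link, leave it unchanged and take $\omega=1-\pi$. In each case the image is $\omega u$.
\end{proof}

For logistic items, absorbing $\prod_i\omega_i$ into the latent distribution is a device of Cressie and Holland (1983).

On a tensor product of copies of $\R^2$, a \emph{local product} is an operator $c\bigotimes_aC_a$. A \emph{local sum} is an operator $H=h+\sum_aH_a$, where $h$ is a scalar and $H_a$ is a traceless $2\times2$ matrix acting on factor $a$. This representation of $H$ is unique.

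For an invertible real matrix $C$, let $\log|C|$ be the real matrix that acts as $\log|z|$ on the generalized eigenspace of each complex eigenvalue $z$. A tensor product of generalized eigenspaces lies in the generalized eigenspace of the product of the eigenvalues. Hence
\begin{equation}\label{log}
\log\Big|c\bigotimes_aC_a\Big|=\log|c|+\sum_a\log|C_a| .
\end{equation}
This is a local sum, and it annihilates every vector fixed by $c\bigotimes_aC_a$.

We identify functions on $\{0,1\}^k$ with $(\R^2)^{\otimes k}$. Let $A_i$ be multiplication by $\theta_i$. Then
\begin{align*}
A_i&=\lambda_{i0}+\sum_aA_{ia}, & A_{ia}&=\diag(0,\lambda_{ia}), &&\text{for an additive item},\\
A_i&=e^{\lambda_{i0}}\bigotimes_aA_{ia}, & A_{ia}&=\diag(1,e^{\lambda_{ia}}), &&\text{for a multiplicative item}.
\end{align*}
For sets $S$ and $\Y$ of items, put $A_S=\prod_{y\in S}A_y$ and
\[
V(\Y)=\operatorname{span}\{A_Sv:S\subseteq\Y\}.
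\]
The empty set is included, so $v\in V(\Y)$.

Suppose that $Q_{1:k}=\I_k$. Let $M_a$ be the matrix with columns $u_a(0)$ and $u_a(1)$, where the argument is the value of $\alpha_a$. It has positive determinant. Put $M=\bigotimes_aM_a$. For $j>k$, let $\Y_j=\{k+1,\dots,m\}\setminus\{j\}$. Quantities that belong to a competitor carry a prime.

\begin{lemma}\label{LemTransfer}
Let $Q_{1:k}=\I_k$ and consider a competitor with $Q'_{1:k}=\I_k$. Put $\Gamma_a=M_a'^{-1}M_a$, $\Gamma=\bigotimes_a\Gamma_a$ and $B_j=\Gamma^{-1}A'_j\Gamma$.

(a) For every $j>k$, the operators $B_j$ and $A_j$ agree on $V(\Y_j)$.

(b) If every attribute has a child in $Q$, and $B_j=A_j$ for all $j>k$, then the two specifications are identical.
\end{lemma}

\begin{proof}
For a set $S$ of non-anchor items, let $\Psi_S$ be the slice of $\Psi$ with coordinate $1$ on $S$ and coordinate $0$ on the other non-anchor items. Then $\Psi_S=MA_Sv=M'A'_Sv'$. For $S\subseteq\Y_j$,
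\[
A_jA_Sv=M^{-1}\Psi_{S\cup\{j\}}=M^{-1}M'A'_jM'^{-1}\Psi_S=B_jA_Sv ,
\]
which proves (a).

For (b), let $j$ be a child of $a$. Since $B_j=A_j$, the matrix $\Gamma_a^{-1}A'_{ja}\Gamma_a$ differs from $A_{ja}$ by a nonzero scalar factor or by a scalar summand. So $\Gamma_a$ conjugates one diagonal matrix with distinct entries to another, and it must permute the coordinate axes. The first rows of $M_a$ and $M'_a$ are both $(1,1)$, so $(1,1)\Gamma_a=(1,1)$. Thus $\Gamma_a$ is a permutation matrix. Its determinant is positive, so it is $\I_2$. It follows that $M=M'$, $A_j=A'_j$ and $v=v'$.
\end{proof}

Let $\alpha^a$ be $\alpha$ with coordinate $a$ reversed. For each item $y$,
\begin{equation}\label{diff}
\theta_y(\alpha^a)-\theta_y(\alpha)=\tau_y(\alpha)\,\delta_{ya}(\alpha_a).
\end{equation}
For an additive item, $\tau_y=1$ and $\delta_{ya}(t)=(1-2t)\lambda_{ya}$. For a multiplicative item, $\tau_y=\theta_y$ and $\delta_{ya}(t)=e^{(1-2t)\lambda_{ya}}-1$. The numbers $\delta_{ya}(0)$ and $\delta_{ya}(1)$ are nonzero with opposite signs if $y$ requires $a$, and they vanish otherwise.

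Given a local sum $H$, let $h_a(t)$ be the entry of $H_a$ in row $t$ and column $1-t$. For a nonempty set $S$ of items, define the local sum $\Omega_S$ by
\begin{equation}\label{Omega}
(\Omega_Sf)(\alpha)=\sum_ah_a(\alpha_a)\Big\{\prod_{y\in S}\delta_{ya}(\alpha_a)\Big\}f(\alpha^a).
\end{equation}
From now on $\pp$, and hence $v$, is positive.

\begin{lemma}\label{LemComm}
Suppose that $z\notin S$ and $\Omega_Sv=\Omega_{S\cup\{z\}}v=0$. Then $H_a$ is diagonal for every attribute $a$ that is required by all items of $S\cup\{z\}$.
\end{lemma}

\begin{proof}
Let $U$ be the set of these attributes, and put $w_a(t)=h_a(t)\prod_{y\in S}\delta_{ya}(t)$. Matrices acting on different factors commute. Multiplying the off-diagonal $2\times2$ matrices within each factor shows that the commutator $[\Omega_S,\Omega_{S\cup\{z\}}]$ is multiplication by the function
\[
\sum_aw_a(0)w_a(1)\{\delta_{za}(1)-\delta_{za}(0)\}(1-2\alpha_a).
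\]
The commutator annihilates $v$, so this function is zero, and so is each of its coefficients. Hence $h_a(0)h_a(1)=0$ for $a\in U$.

Suppose that $h_b(t)\ne0$ for some $b\in U$. Choose $\alpha$ with $\alpha_b=t$ and with $h_a(\alpha_a)=0$ for all other $a\in U$. The sum defining $(\Omega_{S\cup\{z\}}v)(\alpha)$ then has exactly one nonzero term, which is a contradiction.
\end{proof}

Say that a set $\Y$ of items is \emph{separating} if every attribute is required by an item of $\Y$, and every two attributes have at least two items of $\Y$ between them. Under C3 and C4, each $\Y_j$ is separating.

\begin{lemma}\label{LemSum}
Let a local sum $H$ annihilate $V(\Y)$.

(a) If attribute $a$ is required by two items of $\Y$, then $H_a$ is diagonal.

(b) If $\Y$ is separating, then $H=0$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and a nonempty $S\subseteq\Y$. The function $f=v\prod_{y\in S}\{\theta_y-\theta_y(\alpha)\}$ belongs to $V(\Y)$ and vanishes at $\alpha$. By \eqref{diff},
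\[
0=(Hf)(\alpha)=\sum_ah_a(\alpha_a)f(\alpha^a)=(\Omega_Sv)(\alpha)\prod_{y\in S}\tau_y(\alpha).
\]
So $\Omega_Sv=0$, and (a) follows from Lemma \ref{LemComm} with $|S|=1$.

For (b), let $a$ be required by just one item $y\in\Y$. Every other attribute required by $y$ has a second item in $\Y$ and is covered by (a). The equation $\Omega_{\{y\}}v=0$ therefore reduces to $h_a(\alpha_a)\delta_{ya}(\alpha_a)v(\alpha^a)=0$, and $H_a$ is diagonal too. Thus $H$ is diagonal, and $Hv=0$ gives $H=0$.
\end{proof}

The next two propositions are the central steps, and they are proved in the Appendix. The first is the counterpart of Lemma \ref{LemSum}(b) for products. The second restricts the possible anchors of a competitor.

\begin{proposition}\label{PropProd}
Let $\Y$ be separating, and let the local product $C=c\bigotimes_aC_a$ fix every vector of $V(\Y)$. Suppose that each $C_a$ has positive determinant and at least one nonzero diagonal entry. Then $C$ is the identity.
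\end{proposition}

\begin{proposition}\label{PropAnchor}
Let $Q$ be complete, with anchor set $E$. Suppose that $n(U)\ge2|U|+1$ for every nonempty set $U$ whose attributes are each required by at most four items. Let $E'$ be an anchor set of a complete competitor with any number of attributes. If an attribute $b$ of $Q$ has no pure item in $E'$, then all children of $b$ belong to $E'$.
\end{proposition}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{thmmain}]
\emph{Sufficiency.} Assume C3 and C4, take a competitor with $Q'_{1:k}=\I_k$, and fix $j>k$. We apply Lemma \ref{LemTransfer}(a).

If $j$ is additive, $B_j-A_j$ is a local sum that annihilates $V(\Y_j)$. It is zero by Lemma \ref{LemSum}(b).

If $j$ is multiplicative, $A_j^{-1}B_j$ is a local product that fixes every vector of $V(\Y_j)$. Its factors $C_a=A_{ja}^{-1}\Gamma_a^{-1}A'_{ja}\Gamma_a$ have positive determinant. Moreover $\tr(A_{ja}C_a)=\tr A'_{ja}>0$, so $C_a$ has a nonzero diagonal entry. Proposition \ref{PropProd} gives $B_j=A_j$.

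Lemma \ref{LemTransfer}(b) now shows that the two specifications are identical.

\emph{Information.} All response patterns have positive probability. It is therefore enough to show that a smooth curve $(\lambda_t,\pp_t)$ with $\dot\Psi=0$ has $\dot\lambda=0$ and $\dot\pp=0$, where dots denote derivatives at $t=0$. Put $\Gamma_t=M_t^{-1}M_0$ and $B_j(t)=\Gamma_t^{-1}A_j(t)\Gamma_t$. For $S\subseteq\Y_j$,
\[
M_0^{-1}\Psi_{S\cup\{j\}}(t)=B_j(t)M_0^{-1}\Psi_S(t).
\]
Differentiation shows that $\dot B_j$ annihilates $V(\Y_j)$. According to the type of item $j$, either $\dot B_j$ or $A_j^{-1}\dot B_j$ is a local sum. By Lemma \ref{LemSum}(b),
\[
0=\dot B_j=\dot A_j+\Big[A_j,\sum_a\dot\Gamma_a\Big].
\]
The diagonal entries give $\dot A_j=0$. When $j$ is a child of $a$, the entries in positions $(\alpha,\alpha^a)$ show that $\dot\Gamma_a$ is diagonal. Its column sums are zero, so $\dot\Gamma_a=0$. Thus $\dot M_a=0$ for all $a$, and $\dot\lambda=0$. Finally $\Psi_\emptyset=Mv$ gives $\dot v=0$, and hence $\dot\pp=0$.

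\emph{Necessity.} If C3 fails, let $U$ consist of one attribute with at most one child. If C3 holds and C4 fails, let $U$ consist of two attributes with the same two children. Let $W$ be the set of children of $U$. Then $(r,s)=(|U|,|W|)$ is $(1,0)$, $(1,1)$ or $(2,2)$, and every item of $W$ requires every attribute of $U$.

For $y\in W$, make $\R^2$ a commutative algebra. Use the entrywise product if $y$ is multiplicative, and $(x_0,x_1)(x'_0,x'_1)=(x_0x'_0,\,x_0x'_1+x_1x'_0)$ if $y$ is additive. Put $e_y(t)=(1,e^t)$ or $(1,t)$, respectively. Then $e_y(t+t')=e_y(t)e_y(t')$ and $u_y(\alpha)=e_y(\lambda_{y0}+\sum_a\lambda_{ya}\alpha_a)$. Let $\mathbb A$ be the tensor product of these algebras, which has dimension $2^s$. Put $Z_a=\bigotimes_{y\in W}e_y(\lambda_{ya})$ for $a\in U\cup\{0\}$.

Take $v(\alpha)=\kappa\prod_{a\in U}\rho_a^{\alpha_a}$ with $\kappa,\rho_a>0$, ignoring normalization for the moment. Let the following vary: $\kappa$, the $\rho_a$, the two parameters of each anchor of $U$, and the $\lambda_{ya}$ with $y\in W$ and $a\in U\cup\{0\}$. Hold all other parameters fixed. This gives an open set of dimension $1+3r+s+rs$.

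Summing \eqref{Psi} over the coordinates in $U$ shows that $\Psi$ depends on the varying parameters only through the elements
\[
\kappa Z_0\prod_{a\in U}F_a(t_a)\in\mathbb A,\quad t\in\{0,1\}^U,
\qquad\text{where}\quad F_a(t)=\theta_a(0)^t+\rho_a\theta_a(1)^tZ_a .
\]
Multiplication by $Z_a$ has positive eigenvalues, so $F_a(0)$ is invertible. All these elements are therefore determined by the one with $t=0$ and the $r$ ratios $F_a(1)/F_a(0)$. These amount to $(r+1)2^s$ real numbers, which depend continuously on the parameters.

In the three cases the parameter sets have dimensions $4$, $6$ and $13$, while $(r+1)2^s$ equals $2$, $4$ and $12$. By invariance of domain, an open set has no continuous injection into a space of lower dimension. So two different points $(\lambda,v)$ give the same $\Psi$. By Lemma \ref{LemForm}, the corresponding vectors $v/\prod_i\omega_i$ give the same unnormalized response distribution, and in particular they have the same total mass. Dividing by this mass gives two different specifications with the same $Q$, positive attribute distributions, and the same response distribution.
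\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfree}]
\emph{Sufficiency.} Let $E'$ be an anchor set of a complete competitor with $k'\le k$ attributes. Choose the anchor set $E$ of $Q$ by taking a pure item from $E'$ whenever possible. Let $U$ be the set of attributes for which this is not possible. Then $|E\cap E'|=k-|U|$, so $|E'\setminus E|\le|U|$.

By Proposition \ref{PropAnchor}, all children of $U$ lie in $E'\setminus E$. Hence $n(U)\le2|U|$, and C5 forces $U=\emptyset$. Thus $E=E'$ and $k'=k$. Since C5 implies C3 and C4, Theorem \ref{thmmain} applies after relabeling.

\emph{Necessity.} Suppose that no item requires more than two attributes, and that $n(U)\le2|U|$ for some nonempty $U$. By Theorem \ref{thmmain} we may assume C3. Fix an anchor set and let $W$ be the set of children of $U$, so that $|W|\le|U|$. The number of ones of $Q$ in the block $W\times U$ is at least $2|U|$ and at most $2|W|$. Hence $|W|=|U|$, each attribute of $U$ has exactly two children, and each item of $W$ requires two attributes of $U$ and no others.

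Identify each attribute of $U$ with its anchor. We obtain a bipartite graph on the items $U\cup W$ in which every vertex has two neighbors. Give each vertex $l$ a hidden variable $\sigma_l\in\{0,1\}$, with joint distribution proportional to
\[
\prod_l\rho_l^{\sigma_l}\prod_{\text{edges }ll'}2^{\sigma_l\sigma_{l'}} .
\]
Given $\sigma$, let the responses be independent, with $P(R^l=1\mid\sigma)=(1+\sigma_l)/3$.

Condition on the hidden variables of one side of the graph. The responses are still independent. Each item on that side is pure for its own hidden variable. An item $l$ on the other side has success probability $f(\rho_l2^d)$, where $f(x)=\frac13+\frac{x}{3(1+x)}$ and $d\in\{0,1,2\}$ is the sum of the hidden variables of its neighbors. With $F=\phi_l\circ f$, this item has the form \eqref{model}, with positive effects, provided that
\[
F(\rho_l)-2F(2\rho_l)+F(4\rho_l)=0 .
\]
As $\rho_l\to0$, the left side is asymptotic to $\phi_l'(1/3)\rho_l/3>0$. As $\rho_l\to\infty$, it is asymptotic to $-\phi_l'(2/3)/(12\rho_l)<0$. So a root exists for each $l$.

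With these roots, the responses to $U\cup W$ follow a main-effect model with attributes $\sigma_U$ and pure items $U$. They also follow one with attributes $\sigma_W$ and pure items $W$. Both attribute distributions are positive. Take the remaining attributes independent of $\sigma$, with the same parameters in both models. The result is two complete specifications with $k$ attributes and the same response distribution. The first has matrix $Q$, and the second has a different set of pure items.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmnida}]
(a) Under \eqref{nida} we have $A_j=\bigotimes_aX_a^{Q_{ja}}$, where $X_a=\diag(\theta_a(0),\theta_a(1))$.

Suppose that attribute $a$ is required by at most two items, and take $v(\alpha)=\kappa\rho^{\alpha_a}$. Then $\Psi$ depends on the four parameters $\kappa,\rho,g_a,c_a$ only through the three numbers $\kappa\{\theta_a(0)^d+\rho\,\theta_a(1)^d\}$, $d=0,1,2$. Non-identifiability follows as in Theorem \ref{thmmain}.

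Now assume C3, and take a competitor as in Lemma \ref{LemTransfer}. Put $Y_a=\Gamma_a^{-1}X'_a\Gamma_a$ and $\ell_a=(\theta_a(0),\theta_a(1))$. Since $(1,1)\Gamma_a=(1,1)$,
\[
(1,1)Y_a=(1,1)X'_a\Gamma_a=(0,1)M'_a\Gamma_a=(0,1)M_a=\ell_a=(1,1)X_a .
\]
Fix $j>k$. The operator $C=A_j^{-1}B_j$ fixes every vector of $V(\Y_j)$, and its factors are $C_a=X_a^{-Q_{ja}}Y_a^{Q'_{ja}}$. Let $U_0=\{a:Q_{ja}=Q'_{ja}=1\}$. The last display gives $\ell_aC_a=\ell_a$ for $a\in U_0$.

If $Q_{ja}=0$ and $Q'_{ja}=1$, then $a$ has two children in $\Y_j$. By \eqref{log} and Lemma \ref{LemSum}(a), $\log|Y_a|$ is diagonal, and so is its exponential $Y_a$. Thus $C_a$ is diagonal for every $a\notin U_0$. Apply the functionals $\ell_a$, $a\in U_0$, to the equation $Cv=v$. This shows that the diagonal operator $\bigotimes_{a\notin U_0}C_a$ fixes a positive vector, so it is the identity and its factors are scalar. Neither $X_a^{-1}$ nor $Y_a$ is scalar. Hence $Q_{ja}=Q'_{ja}=0$ and $C_a=\I_2$ for all $a\notin U_0$.

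Suppose that $U=\{a:C_a\ne\I_2\}\subseteq U_0$ is nonempty. Restrict all functions to the profiles that vanish outside $U$. By C3, some $z\in\Y_j$ requires an attribute of $U$. Consider the probability distributions
\[
\mu\propto v\prod_{a\in U}\theta_a,\qquad \nu\propto\theta_z\mu
\]
on $\{0,1\}^U$. Fix $a\in U$, and apply the functionals $\ell_b$, $b\in U\setminus\{a\}$, to $v$ and to $A_zv$. This gives two positive fixed vectors of $C_a$. They are proportional, because $C_a\ne\I_2$. Therefore $\alpha_a$ has the same marginal distribution under $\mu$ and $\nu$.

Since $\log\theta_z$ is a sum of functions of single attributes, it has the same mean under $\mu$ and $\nu$. But $\theta_z$ is not constant, so
\[
E_\nu\log\theta_z-E_\mu\log\theta_z=\frac{\operatorname{Cov}_\mu(\theta_z,\log\theta_z)}{E_\mu\theta_z}>0 .
\]
This contradiction shows that $B_j=A_j$. Lemma \ref{LemTransfer}(b) completes the proof of (a).

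(b) Consider the NIDA model. Choose anchor sets $E$ and $E'$ of the two specifications with $|E\cap E'|$ as large as possible, and suppose that $E\ne E'$. Among the items in exactly one of the two sets, let $i$ have the smallest $P(R^i=1)$. The hypotheses are symmetric, so we may assume that $i\in E$. Let $b$ be its attribute in $Q$.

By maximality, $b$ has no pure item in $E'$. The counting hypothesis of Proposition \ref{PropAnchor} is vacuous here. Hence any child $j$ of $b$ lies in $E'\setminus E$, and it is not pure in $Q$. Then $\pi_j(\alpha)<\pi_i(\alpha)$ for every $\alpha$, which contradicts the choice of $i$. So $E=E'$, and (a) applies.

For the disjunctive NIDO model, use $P(R^i=0)$ and $1-\pi_i$ in the same argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcons}]
Define $\Delta_\infty$ by replacing $\hat\beta$ with $\beta$ in \eqref{est}. For every candidate with a nonempty parameter set,
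\[
|\Delta(Q')-\Delta_\infty(Q')|\le|\hat\beta-\beta|=O_p(N^{-1/2}).
\]
Since $\Delta_\infty(Q)=0$, the penalty excludes all candidates with $k'>k$, with probability tending to one. If $k'\le k$ and $Q'\nsim Q$, identifiability and compactness give $\Delta_\infty(Q')>0$. There are finitely many candidates, so $P(\hat Q\sim Q)\to1$.

On this event, $|T(\hat\lambda)\hat\pp-\beta|\le2|\hat\beta-\beta|$. The map $(\lambda',\pp')\mapsto T(\lambda')\pp'$ is continuous and injective on the compact set $\Theta_\varepsilon(Q)$, so $(\hat\lambda,\hat\pp)$ is consistent. Under C3 and C4 its derivative is injective, by Theorem \ref{thmmain}. This gives the rate.
\end{proof}

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Proposition \ref{PropProd}]
Write $V=V(\Y)$, and rescale so that $\det C_a=1$ for all $a$.

\subsubsection*{Step 1: Reduction to rotations}

Consider the elements of $\R^\times\times SL_2(\R)^k$ whose local products fix every vector of $V$. They form a closed subgroup defined by polynomial equations. Its Lie algebra consists of the local sums that annihilate $V$, and is zero by Lemma \ref{LemSum}(b). The subgroup is therefore discrete. A semialgebraic set has finitely many connected components, so the subgroup is finite. Hence $c=\pm1$ and each $C_a$ has finite order.

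Let $U=\{a:C_a\ne\pm\I_2\}$. If $U$ is empty, $C$ is a scalar that fixes $v$, and we are done. Suppose that $U$ is nonempty, and restrict all functions to the profiles that vanish outside $U$. Each item keeps its additive or multiplicative form, and $\Y$ is separating for the remaining attributes. We may thus assume that $C_a\ne\pm\I_2$ for every $a$, and seek a contradiction.

Averaging over the powers of $C_a$ gives an inner product on the $a$th copy of $\R^2$ that $C_a$ preserves. For this inner product, $C_a$ is a rotation through an angle that is not a multiple of $180^\circ$. We use these inner products and their tensor product from now on. The coordinate axes need not be orthogonal.

Let $J_a$ be the rotation through $90^\circ$ in factor $a$, and let $\mathcal K$ be the span of the $J_a$. Let $\mathcal P$ be the space of sums $\sum_aH_a$ in which every $H_a$ is traceless and self-adjoint. We use three elementary facts.
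\begin{itemize}
\item[(i)] $[\mathcal P,\mathcal P]\subseteq\mathcal K$ and $[\mathcal P,\mathcal K]\subseteq\mathcal P$.
\item[(ii)] The traceless self-adjoint $2\times2$ matrices form a plane. Conjugation by a rotation turns this plane through twice the angle of the rotation. For $H_a\ne0$ in the plane, $H_a$ and $[H_a,J_a]$ are linearly independent.
\item[(iii)] Two matrices in this plane commute only if they are linearly dependent.
\end{itemize}
The operator $C$ is orthogonal and fixes every vector of $V$. So $\langle f,(C^{-1}HC-H)f'\rangle=0$ for $f,f'\in V$. By (ii), the map $H\mapsto C^{-1}HC-H$ is invertible on $\mathcal P$. Therefore
\begin{equation}\label{crit}
\langle f,Hf'\rangle=0\qquad\text{for all }f,f'\in V\text{ and }H\in\mathcal P .
\end{equation}

\subsubsection*{Step 2: The self-adjoint part of each item acts trivially}

For a multiplicative item $y$, polar decomposition in each factor gives $A_y=O_ye^{P_y}$. Here $P_y\in\mathcal P$, and $O_y$ is a positive multiple of a tensor product of rotations. For an additive item, write $A_y=O_y+P_y$, with $P_y\in\mathcal P$ and $O_y\in\R+\mathcal K$. In both cases $O_y$ commutes with $\mathcal K$. If $y$ requires $a$, then $A_{ya}$ has two distinct real eigenvalues, so the $a$th component of $P_y$ is nonzero.

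We claim that
\begin{equation}\label{kill}
f\in V\text{ and }A_yf\in V\quad\Longrightarrow\quad P_yf=0\text{ and }A_yf=O_yf .
\end{equation}
Let $y$ be multiplicative. Following Kempf and Ness (1979), consider $\psi(t)=\|e^{tP_y}f\|^2$. By \eqref{crit}, $\psi'(0)=2\langle f,P_yf\rangle=0$. Also, $\psi'(1)$ is a positive multiple of $\langle A_yf,O_yP_yO_y^{-1}A_yf\rangle$, which vanishes by \eqref{crit}. Since $\psi''(t)=4\|P_ye^{tP_y}f\|^2\ge0$, we have $\psi''=0$ on $[0,1]$. Hence $P_yf=0$.

Let $y$ be additive, and write $O_y=\kappa+K$ with $K\in\mathcal K$. As $K$ is skew-adjoint, \eqref{crit} gives
\[
0=\langle f,P_yA_yf\rangle=\|P_yf\|^2+\kappa\langle f,P_yf\rangle+\tfrac12\langle f,[P_y,K]f\rangle=\|P_yf\|^2 .
\]
This proves \eqref{kill}.

By induction, $A_Sv=(\prod_{y\in S}O_y)v$ for all $S\subseteq\Y$. So an element of $\mathcal K$ that annihilates $v$ annihilates all of $V$, and is zero by Lemma \ref{LemSum}(b). Apply this to $[H,H']$ and use (iii). We obtain
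\begin{equation}\label{dep}
H,H'\in\mathcal P\text{ and }Hv=H'v=0\quad\Longrightarrow\quad H_a,H'_a\text{ are linearly dependent for every }a .
\end{equation}

\subsubsection*{Step 3: No attribute has two items in $\Y$}

Suppose that $a$ is required by two different items $y,z\in\Y$. Put $H=P_y$, so that $H_a\ne0$. By \eqref{kill}, $H$ annihilates both $v$ and $A_zv=O_zv$.

Since $Cv=v$, the operator $C^{-1}HC$ annihilates $v$. By \eqref{dep} and (ii), the angle of $C_a$ is a multiple of $90^\circ$. Hence $C_a=\pm J_a$.

Next we show that $A_{za}$ is self-adjoint. If $z$ is multiplicative, $O_z^{-1}HO_z$ annihilates $v$. By the same reasoning, the rotation in the polar decomposition of $A_{za}$ is $\pm\I_2$ or $\pm J_a$. The product of $J_a$ and a self-adjoint matrix has trace zero, whereas $\tr A_{za}>0$. So the rotation is $\pm\I_2$, as required. If $z$ is additive, write $O_z=\kappa+\sum_br_bJ_b$. The operator $[H,O_z]\in\mathcal P$ annihilates $v$, and its $a$th component is $r_a[H_a,J_a]$. By \eqref{dep} and (ii), $r_a=0$, as required.

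The matrix $A_{za}$ is diagonal with distinct entries. Since it is self-adjoint, the two coordinate axes are orthogonal. So $C_a=\pm J_a$ exchanges the axes, and both of its diagonal entries are zero. This contradicts the hypothesis.

\subsubsection*{Step 4: Conclusion}

Each attribute $a$ is therefore required by exactly one item $y(a)\in\Y$. These items are distinct, because $\Y$ is separating. So $\theta_{y(a)}$ is a nonconstant function of $\alpha_a$ alone. The products of these functions span all functions of $\alpha$. As $v$ is positive, $V$ is the whole space. Then $C$ is the identity and every $C_a$ is scalar, contrary to the assumption made in Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropAnchor}]
Suppose that $b$ has a child $j\notin E'$. Let $\Y$ be the set of items outside $E\cup\{j\}$.

\subsubsection*{Step 1: A local sum that annihilates a slice of $\Psi$}

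Let $\Psi^0$ and $\Psi^1$ be the slices of $\Psi$ with coordinates $0$ and $1$ in factor $j$. Form $M$ from the anchors $E$, and $M'$ from the anchors $E'$. Since $j$ lies in neither set,
\[
\Psi^1=L\Psi^0=L'\Psi^0,
\]
where $L=MA_jM^{-1}$ acts on the factors in $E$, and $L'=M'A'_jM'^{-1}$ acts on the factors in $E'$. Put $H=L-L'$ if $j$ is additive, and $H=\log|L'^{-1}L|$ if $j$ is multiplicative. By \eqref{log}, in both cases $H=h+\sum_{l\ne j}H_l$ is a local sum over the items. It satisfies $H\Psi^0=0$, and $H_l=0$ for $l\notin E\cup E'$.

Change basis by $M^{-1}$ in the factors of $E$, and label these factors by the attributes of $Q$. With $e_\alpha$ the coordinate vectors,
\[
\Psi^0=\sum_\alpha v(\alpha)\,e_\alpha\otimes u(\alpha),\qquad u(\alpha)=\bigotimes_{y\in\Y}u_y(\alpha).
\]
No pure item of $b$ lies in $E'$. Hence
\begin{equation}\label{Hb}
H_b=\tfrac12\diag(-\lambda_{jb},\lambda_{jb})\ne0,\qquad H_y=0\text{ for every pure item }y\in\Y\text{ of }b .
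\end{equation}

\subsubsection*{Step 2: Attributes with three items in $\Y$}

The $e_\alpha$ component of $H\Psi^0=0$ states that
\[
\sum_ah_a(\alpha_a)v(\alpha^a)u(\alpha^a)+v(\alpha)\sum_{y\in\Y}H_yu(\alpha)\quad\text{is a multiple of }u(\alpha).
\]
Take $S\subseteq\Y$ with $|S|\ge2$. Apply the functional $(-\theta_y(\alpha),1)$ in each factor $y\in S$, and $(1,0)$ in the other factors. This annihilates $u(\alpha)$. It also annihilates each $H_yu(\alpha)$, because at least one factor of $S$ is left unchanged by $H_y$. By \eqref{diff}, what remains is $(\Omega_Sv)(\alpha)=0$.

Lemma \ref{LemComm} with $|S|=2$ now shows that $H_a$ is diagonal whenever $a$ is required by three items of $\Y$.

\subsubsection*{Step 3: Two bases}

Let $G$ be the set of attributes for which $H_a$ is not diagonal. It may be empty, and it does not contain $b$. Each $a\in G$ has at most two items in $\Y$, and so at most four items in all. By hypothesis, every nonempty $U\subseteq G$ has at least $n(U)-|U|-1\ge|U|$ items in $\Y$. Hall's marriage theorem gives distinct items $y(a)\in\Y$, $a\in G$, such that $y(a)$ requires $a$.

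For different $a,a'\in G$, draw an arrow $a\to a'$ if $y(a')$ requires $a$. At most one arrow leaves each vertex. The directed cycles are therefore disjoint, and each has at least two vertices. Let $G_1$ contain one vertex from each cycle, and let $G_2=G\setminus G_1$. Neither set contains a cycle. Define three disjoint sets of items by
\[
F_1=\{\text{anchors of }G_1\}\cup y(G_2),\qquad
F_2=\{\text{anchors of }G_2\}\cup y(G_1),\qquad
F_3=\Y\setminus y(G).
\]

Fix the values $\gamma$ of the attributes outside $G$. For a profile $\alpha$ that extends $\gamma$, let $\xi_\alpha$, $\zeta_\alpha$ and $\chi_\alpha$ be the parts of the product vector $e_\alpha\otimes u(\alpha)$ on $F_1$, $F_2$ and $F_3$.

The $2^{|G|}$ vectors $\xi_\alpha$ form a basis, by the triangular argument that also appears in Lee and Gu (2025b). List $G_1$ first, and then $G_2$ in an order in which its arrows point forward. The factor of $F_1$ attached to $a$ then depends only on $\alpha_a$ and on earlier attributes. For fixed values of the earlier attributes, its two values form a basis of $\R^2$. Induction along the list proves the assertion. In the same way, the $\zeta_\alpha$ form a basis. Denote the dual bases by $\xi^*_\alpha$ and $\zeta^*_\alpha$.

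\subsubsection*{Step 4: Taking traces}

Write $H_F=\sum_{l\in F}H_l$. Since $H_a$ is diagonal for $a\notin G$, the $\gamma$ component of $H\Psi^0=0$ is
\[
\{d(\gamma)+H_{F_1}+H_{F_2}+H_{F_3}\}\sum_\alpha v(\alpha)\,\xi_\alpha\otimes\zeta_\alpha\otimes\chi_\alpha=0,
\qquad d(\gamma)=h+\sum_{a\notin G}(H_a)_{\gamma_a\gamma_a},
\]
where $\alpha$ runs over the extensions of $\gamma$. Apply $\xi^*_\alpha\otimes\zeta^*_\alpha$ and divide by $v(\alpha)$. This gives
\begin{equation}\label{eig}
H_{F_3}\chi_\alpha=-\{d(\gamma)+\xi^*_\alpha(H_{F_1}\xi_\alpha)+\zeta^*_\alpha(H_{F_2}\zeta_\alpha)\}\chi_\alpha .
\end{equation}
If a product vector is an eigenvector of a local sum, each factor is an eigenvector of the corresponding summand. To see this, apply a product functional that vanishes on that factor and on no other. Since $\gamma$ is arbitrary, there are numbers $\eta_y(\alpha)$ with
\[
H_yu_y(\alpha)=\eta_y(\alpha)u_y(\alpha)\qquad\text{for all }y\in F_3\text{ and }\alpha\in\{0,1\}^k .
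\]

No $\eta_y$ depends on $\alpha_b$. This is clear if $y$ does not require $b$. If $y$ is a pure item of $b$, then $H_y=0$ by \eqref{Hb}. If $y$ requires $b$ and another attribute, then $\theta_y$ takes at least three values. In that case the traceless matrix $H_y$ has three distinct eigendirections, so again $H_y=0$.

Finally, average the eigenvalues in \eqref{eig} over the extensions of $\gamma$. The last two terms on the right give multiples of $\tr H_{F_1}$ and $\tr H_{F_2}$, which are zero. Therefore
\[
d(\gamma)=-2^{-|G|}\sum_{\alpha\text{ extending }\gamma}\ \sum_{y\in F_3}\eta_y(\alpha).
\]
The right side does not depend on $\gamma_b$. By \eqref{Hb}, the left side changes by $\lambda_{jb}\ne0$ when $\gamma_b$ changes from $0$ to $1$. This contradiction completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
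\item Allman, E.~S., C. Matias, and J.~A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. {\em Annals of Statistics 37}, 3099--3132.
\item Anderson, T.~W. and H. Rubin (1956). Statistical inference in factor analysis. {\em Proceedings of the Third Berkeley Symposium 5}, 111--150.
\item Birch, M.~W. (1964). A new proof of the Pearson--Fisher theorem. {\em Annals of Mathematical Statistics 35}, 817--824.
\item Chen, Y., J. Liu, G. Xu, and Z. Ying (2015). Statistical analysis of $Q$-matrix based diagnostic classification models. {\em Journal of the American Statistical Association 110}, 850--866.
\item Cressie, N. and P.~W. Holland (1983). Characterizing the manifest probabilities of latent trait models. {\em Psychometrika 48}, 129--141.
\item Culpepper, S.~A. (2023). A note on weaker conditions for identifying restricted latent class models for binary responses. {\em Psychometrika 88}, 158--174.
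\item de la Torre, J. (2011). The generalized DINA model framework. {\em Psychometrika 76}, 179--199.
\item Fang, G., J. Liu, and Z. Ying (2019). On the identifiability of diagnostic classification models. {\em Psychometrika 84}, 19--40.
\item Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.
\item Gu, Y. and G. Xu (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. {\em Psychometrika 84}, 468--483.
\item Gu, Y. and G. Xu (2020). Partial identifiability of restricted latent class models. {\em Annals of Statistics 48}, 2082--2107.
\item Gu, Y. and G. Xu (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. {\em Statistica Sinica 31}, 449--472.
\item Gu, Y. and G. Xu (2023). Identifiability of hierarchical latent attribute models. {\em Statistica Sinica 33}; arXiv:1906.07869.
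\item Halpern, Y., S. Horng, and D. Sontag (2015). Anchored discrete factor analysis. arXiv:1511.03299.
\item Hartz, S. (2002). {\em A Bayesian Framework for the Unified Model for Assessing Cognitive Abilities}. Doctoral dissertation, University of Illinois, Urbana-Champaign.
\item Junker, B. and K. Sijtsma (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. {\em Applied Psychological Measurement 25}, 258--272.
\item Kempf, G. and L. Ness (1979). The length of vectors in representation spaces. In {\em Algebraic Geometry}, Lecture Notes in Mathematics 732, 233--243. Springer.
\item Lee, S. and Y. Gu (2025a). Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers. arXiv:2501.01414.
\item Lee, S. and Y. Gu (2025b). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
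\item Lin, M. and G. Xu (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.
\item Liu, J., G. Xu, and Z. Ying (2011). Learning item-attribute relationship in $Q$-matrix based diagnostic classification models. arXiv:1106.0721.
\item Liu, J., G. Xu, and Z. Ying (2013). Theory of self-learning $Q$-matrix. {\em Bernoulli 19}, 1790--1817.
\item Maris, E. (1999). Estimating multiple classification latent class models. {\em Psychometrika 64}, 187--212.
\item Rupp, A., J. Templin, and R.~A. Henson (2010). {\em Diagnostic Measurement: Theory, Methods, and Applications}. Guilford Press.
\item Sato, M. (1992). A study of an identification problem and substitute use of principal component analysis in factor analysis. {\em Hiroshima Mathematical Journal 22}, 479--524.
\item Shwe, M.~A., et al.\ (1991). Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base. {\em Methods of Information in Medicine 30}, 241--255.
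\item Tatsuoka, K. (1983). Rule space: An approach for dealing with misconceptions based on item response theory. {\em Journal of Educational Measurement 20}, 345--354.
\item Xu, G. (2017). Identifiability of restricted latent class models with binary responses. {\em Annals of Statistics 45}, 675--707.
\item Xu, G. and Z. Shang (2018). Identifying latent structures in restricted latent class models. {\em Journal of the American Statistical Association 113}, 1284--1295.
\end{list}}

\end{document}
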